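# Signal Before Noise in Graph Neural Networks: How Little Does the Proof Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen et al. (2026) diagnose feature learning in graph neural networks by varying the scale of the initial weights. Their main theorem states that a two-layer graph convolutional network (GCN), trained for graph classification from a small initialization, learns the signal before it memorizes the noise. Its proof uses thirteen auxiliary lemmas and a long-horizon induction over all coefficients of the weights. We give a self-contained proof with three short lemmas, whose only external inputs are Bernstein's inequality and the Gaussian tail bound. We follow the pre-activations of one neuron on the disjoint union of the training graphs, which reduces the theorem to two scalar inequalities. The proof recovers the original time scale, signal-to-noise condition and noise bound. It also removes an additive constant from the bound on noise alignment, and gives a signal-to-noise condition that does not depend on the initialization scale.

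## 1. Introduction

Small initial weights tend to move a neural network from the kernel regime to the feature learning regime (Chizat et al., 2019; Woodworth et al., 2020). Wen et al. (2026) turn this into a diagnostic for graph neural networks and justify it with a theorem on GCN training. We mark their statements with the prefix W. Their main result is Theorem W-4.1, whose formal version consists of Lemma W-A.18 and Corollary W-A.19.

However, the proof is long for a statement about the first phase of training. It expands each weight in the signal and noise vectors and splits the noise coefficients by sign. It then bounds all coefficients over a polynomial time horizon, and uses those bounds to convert coefficients back into inner products. Six concentration lemmas are imported from the single-graph analysis of Huang et al. (2025). We therefore ask: *(1) Can the conversion, and the long-horizon bound behind it, be avoided? (2) What does the argument need to know about the random graphs?*

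The conversion can be avoided, because the noise pre-activations obey a recursion in which no coefficient appears. From the graphs we need only degree bounds and one inequality per node. Our contributions are:

- **New proof:** One lemma collects the probability estimates, a second bounds the signal from below, and a third bounds the noise from above. There is no sign splitting, no bound on the network output, and no long-horizon induction.
- **Sharper conclusions:** The bound $O(\sigma_0)+1$ on noise alignment becomes $O(\sigma_0)$, where $\sigma_0$ is the initialization scale. The factor $\log(6/(\sigma_0\|\boldsymbol\mu\|_2))$ can be dropped from both the learning time and the signal-to-noise condition.

## 2. Preliminaries

We fix notation, describe the network, and recall how signal learning and noise memorization are measured. The setting is that of Wen et al. (2026).

### 2.1. Notations

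The training set has $N$ undirected graphs. Graph $G$ has label $y_G\in\{\pm1\}$ and node set $V^G$ of size $n_G\in[\underline n,\overline n]$. Let $V$ be the disjoint union of the node sets. A node $i\in V^G$ inherits $y_i=y_G$ and $n_i=n_G$, so graph superscripts can be dropped.

Let $\mathbf A$ be the block-diagonal adjacency matrix on $V$, let $D_i$ be the degree of $i$, and put $P_{ik}=A_{ik}/D_i$ (a zero row if $D_i=0$). For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. This is the operator norm induced by the maximum norm on vectors.

### 2.2. Graph Neural Networks and Graph Classification

Node $i$ has a type $z_i\in\{\pm1\}$ and features $[z_i\boldsymbol\mu,\boldsymbol\xi_i]$, where the noise $\boldsymbol\xi_i\in\mathbb R^d$ is orthogonal to the signal $\boldsymbol\mu\in\mathbb R^d$. Graph convolution produces $\tilde z_i=\sum_kP_{ik}z_k$ and $\tilde{\boldsymbol\xi}_i=\sum_kP_{ik}\boldsymbol\xi_k$. With $\sigma(x)=\max\{0,x\}^q$ and $q>2$, the output on $G$ is

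$$
f_G=\frac1m\sum_{j=\pm1}\sum_{r=1}^m\sum_{i\in V^G}j\Big[\sigma(\langle\mathbf w_{j,r},\tilde z_i\boldsymbol\mu\rangle)+\sigma(\langle\mathbf w_{j,r},\tilde{\boldsymbol\xi}_i\rangle)\Big].
$$

We run gradient descent with step size $\eta$ on $\frac1N\sum_G\ell(y_Gf_G)$, where $\ell(x)=\log(1+e^{-x})$. For $i\in V^G$, let $g_i^{(t)}=-\ell'(y_Gf_G^{(t)})\in[0,1]$. A neuron $\mathbf w=\mathbf w_{j,r}$ is updated by

$$
\mathbf w^{(t+1)}=\mathbf w^{(t)}+\frac{\eta}{Nm}\sum_{i\in V}jy_ig_i^{(t)}\Big[\sigma'(\langle\mathbf w^{(t)},\tilde z_i\boldsymbol\mu\rangle)\,\tilde z_i\boldsymbol\mu+\sigma'(\langle\mathbf w^{(t)},\tilde{\boldsymbol\xi}_i\rangle)\,\tilde{\boldsymbol\xi}_i\Big]. \tag{1}
$$

We omit the indices $j,r$ when the neuron is fixed.

### 2.3. Feature Learning

Summing (1) over time gives the signal-noise decomposition of Cao et al. (2022):

$$
\mathbf w^{(t)}=\mathbf w^{(0)}+j\gamma^{(t)}\frac{\boldsymbol\mu}{\|\boldsymbol\mu\|_2^2}+\sum_{k\in V}\rho_k^{(t)}\frac{\boldsymbol\xi_k}{\|\boldsymbol\xi_k\|_2^2}. \tag{2}
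$$

Here $\gamma^{(t)}$ measures signal learning and $\boldsymbol\rho^{(t)}\in\mathbb R^V$ measures noise memorization. Both start at zero.

## 3. Our Proof Framework

Fix a neuron $(j,r)$. We follow its signal alignment and its noise pre-activations,

$$
a_t=\langle\mathbf w^{(t)},j\boldsymbol\mu\rangle,\qquad h_i^{(t)}=\langle\mathbf w^{(t)},\tilde{\boldsymbol\xi}_i\rangle .
$$

**Signal** By (2), $\gamma^{(t)}=a_t-a_0$. Take the inner product of (1) with $j\boldsymbol\mu$, and use $x\sigma'(ax)=qa^{q-1}\sigma(x)$ for $a>0$. Whenever $a_t>0$, this gives

$$
a_{t+1}=a_t+\frac{q\eta\|\boldsymbol\mu\|_2^2}{Nm}\,a_t^{q-1}\sum_{i\in V}jy_i\,g_i^{(t)}\,\sigma(j\tilde z_i). \tag{3}
$$

**Noise** Put $v_i^{(t)}=\frac{\eta}{Nm}jy_ig_i^{(t)}\sigma'(h_i^{(t)})$. The noise part of (1) is then $\sum_k(\mathbf P^\top\mathbf v^{(t)})_k\boldsymbol\xi_k$. In terms of the Gram matrix $\Gamma_{kk'}=\langle\boldsymbol\xi_k,\boldsymbol\xi_{k'}\rangle$ and its diagonal part,

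$$
\mathbf h^{(t+1)}-\mathbf h^{(t)}=\mathbf P\boldsymbol\Gamma\mathbf P^\top\mathbf v^{(t)},\qquad
\boldsymbol\rho^{(t+1)}-\boldsymbol\rho^{(t)}=\operatorname{diag}(\boldsymbol\Gamma)\,\mathbf P^\top\mathbf v^{(t)}. \tag{4}
$$

From (3) and (4) we will obtain, for explicit rates $\kappa$ and $\lambda$,

$$
a_{t+1}\ge a_t+\kappa a_t^{q-1},\qquad \|\mathbf h^{(t+1)}\|_\infty\le\|\mathbf h^{(t)}\|_\infty+\lambda\|\mathbf h^{(t)}\|_\infty^{q-1}.
$$

The vector $\boldsymbol\rho$ appears on neither right-hand side of (4), and one norm estimate covers both increments. A bound on $\mathbf h$ therefore proves both noise assertions of the theorem at once.

## 4. Theoretical Results

### 4.1. Assumptions

**(1) Node-level:** The noise vectors have law $\mathcal N(\mathbf 0,\sigma_p^2(\mathbf I_d-\boldsymbol\mu\boldsymbol\mu^\top/\|\boldsymbol\mu\|_2^2))$. We write $\mathrm{SNR}=\|\boldsymbol\mu\|_2/(\sigma_p\sqrt d)$.

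**(2) Graph-level:** The labels are independent uniform signs. In each graph, at most a fraction $\epsilon<1/2$ of the nodes are *misaligned*, meaning $z_i\ne y_i$. Two distinct nodes of a graph are joined with probability $p$ if their types agree and $s$ otherwise, where $p>s>0$. The homophily level $\Xi=(p-s)/(p+s)$ is a constant.

**(3) Model-level:** The initial weights have law $\mathcal N(\mathbf 0,\sigma_0^2\mathbf I_d)$. Given the labels and types, all edges, noise vectors and initial weights are independent. As in the original theorem, the loss gradients $g_i^{(t)}$ are assumed to lie in an interval $[\underline\ell,\overline\ell]$, with $0<\underline\ell\le1$, such that

$$
\Delta\triangleq\underline\ell(1-\epsilon)c^q\,\underline n-\overline\ell\,\epsilon\, C^q\,\overline n>0 .
$$

Any fixed constants $0<c<1<C$ are allowed. Assumption A.1 lists the quantitative conditions.

### 4.2. Signal Is Learned Before Noise Is Memorized

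Define the noise scale and the effective signal strength by

$$
b\triangleq\sigma_0\sigma_p\sqrt{\frac{d}{\underline n(p+s)}},\qquad S\triangleq N\cdot\mathrm{SNR}^q\cdot(\underline n(p+s))^{q/2-1}\cdot\Delta .
$$

**Theorem 4.1.** *[informal] (Signal precedes noise). Under Assumption A.1, there are explicit times $T_{\rm sig}$ and $T_{\rm noise}$ for which the following holds with high probability. At every step $t\in[T_{\rm sig},T_{\rm noise}]$, each class $j$ has a neuron $r_j$ with*

$$
\gamma_{j,r_j}^{(t)}>2,\qquad\langle\mathbf w_{j,r_j}^{(t)},j\boldsymbol\mu\rangle>3,
$$

*while all neurons and nodes satisfy*

$$
|\rho_{j,r,i}^{(t)}|\le b/2,\qquad|\langle\mathbf w_{j,r}^{(t)},\tilde{\boldsymbol\xi}_i\rangle|=\tilde O(b).
$$

*Such a step exists once $S$ exceeds a polylogarithmic threshold that does not involve $\sigma_0$.*

*Remark 4.2.* Under the SNR condition of Lemma W-A.18, the time $T_1$ of that lemma lies in our interval, so the original theorem follows. That condition becomes more demanding as $\sigma_0\to0$. Ours does not change, which agrees better with the message that small initialization helps.

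Appendix A makes these claims precise in Theorem A.6 and Corollary A.7.

## 5. Related Works

**GNN Feature Learning** The model, the theorem and the margin $\Delta$ are due to Wen et al. (2026), whose proof is the only earlier one we know. The factorization (3) and the count of aligned against misaligned nodes also occur in their Lemma W-A.10. They build on Huang et al. (2025), who treat node classification on a single graph. Baranwal et al. (2021) quantified how graph convolution reduces noise in block models. The drift of minority nodes toward the majority under aggregation is known from imbalanced node classification (Wang et al., 2026). Here that drift has a favorable sign, so a one-sided estimate suffices.

**Feature Learning** Cao et al. (2022) introduced the decomposition (2), the long-horizon coefficient bound, and a first-stage comparison of signal and noise times. We keep the comparison. They need the long-horizon bound for convergence of the loss, which the present theorem does not assert. Following inner products directly is an older method (Allen-Zhu & Li, 2020; Zou et al., 2021), and writing gradient descent through a Gram matrix is standard (Du et al., 2019). The logarithm-free growth time of $a\mapsto a+\kappa a^{q-1}$ is known from the tensor power lemmas of Allen-Zhu & Li (2020), and we reprove it by telescoping. Our contribution is to reduce the graph theorem to these elementary tools, through (4) and the one-sided estimate in Lemma A.2(b).

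## 6. Conclusion

The theorem of Wen et al. (2026) follows from one union bound and two scalar recursions, which also give slightly sharper conclusions. Like the original, our statement assumes bounded loss gradients and concerns the weights. We make no claim about kernel-target alignment.

## Impact Statement

This work simplifies a mathematical proof and introduces no new model or dataset.

## A. Proofs

Appendix A.1 contains all the probability. Appendix A.2 solves the two recursions, and Appendix A.3 compares the resulting times.

**Mathematical Notations** Let $\delta\in(0,1)$ be the failure probability. The ratio $R=p/s=(1+\Xi)/(1-\Xi)$ is a constant. Fix a constant $\theta\in(0,1)$ small enough that

$$
(1-\theta)^{q+1}\ge c^q,\qquad(1+\theta)^{q+1}\le C^q, \tag{5}
$$

and set

$$
K=\frac{320R}{(\theta\Xi)^2},\qquad L=\log\frac{8mN\overline n}{\delta},\qquad B=8b\sqrt{RL}.
$$

**Assumption A.1.** The data and initialization follow Section 4.1, and the following hold.

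- (Node-level conditions). (1) $\underline ns\ge KL$.
- (Graph-level conditions). (2) $N\ge KL$. (3) $\Delta>0$.
- (Model and optimization conditions). (4) $m\ge KL$ and $d\ge(N\overline n)^2L$. (5) $q3^q\eta\,\overline n\|\boldsymbol\mu\|_2^2\le m$ and $\sigma_0\|\boldsymbol\mu\|_2\le1/2$. (6) $\underline\ell\le g_i^{(t')}\le\overline\ell$ for all $i$ and all steps $t'$ before the time under consideration.

These conditions follow from Assumption W-A.1, with the usual reading that $\delta\ge1/\mathrm{poly}(d)$ and that its polylogarithmic lower bounds are sufficiently large. Its items (6) and (7) give $L=O(\log d)$ and our (4). Its items (1) and (2) give $\underline ns=\Omega(\sqrt{\underline n})\ge KL$. Its items (3), (5), (8) and (10) give our (2), (3), (5) and (6).

### A.1. Preliminary Lemma

**Lemma A.2.** *With probability at least $1-\delta$, all of the following hold.*

*(a) Each label is carried by between $(1-\theta)N/2$ and $(1+\theta)N/2$ graphs.*

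*(b) Every node satisfies $n_is/2\le D_i\le2n_ip$ and $y_i\tilde z_i\ge\Xi(y_iz_i-\theta)$.*

*(c) $\|\boldsymbol\Gamma\|_\infty\le8\sigma_p^2d$.*

*(d) Every neuron satisfies $\|\mathbf h^{(0)}\|_\infty\le B$.*

*(e) For each $j$, some neuron $(j,r_j)$ satisfies $\sigma_0\|\boldsymbol\mu\|_2\le a_0\le1$.*

*Proof.* We use three standard tail bounds (Boucheron et al., 2013, Chapter 2).

- (T1) Let $X=\sum_kc_kX_k$, where the $X_k$ are independent Bernoulli variables, $|c_k|\le2$ and $\sum_k\mathbb EX_k\le\nu$. For $0<u\le\nu$, Bernstein's inequality gives $\Pr(|X-\mathbb EX|>u)\le2e^{-u^2/(8\nu+4u/3)}\le2e^{-u^2/(10\nu)}$.
- (T2) A centered Gaussian $X$ of variance at most $\nu$ satisfies $\Pr(|X|>2\sqrt{\nu L})\le2e^{-2L}$.
- (T3) A standard Gaussian $\mathbf x\in\mathbb R^d$ satisfies $\Pr(\|\mathbf x\|_2>2\sqrt d)\le e^{-d}\,\mathbb Ee^{\|\mathbf x\|_2^2/4}=(\sqrt2/e)^d$. This is at most $e^{-2L}$ because $d\ge4L$.

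By conditions (1), (2) and (4), each estimate below fails with probability at most $2e^{-2L}$.

(a) Apply (T1) with $\nu=N/2$ and $u=\theta N/2$.

(b) Condition on the labels and types, and fix $i\in V^G$. Since $p(1-\Xi)=s(1+\Xi)$, every $k\in V^G\setminus\{i\}$, whatever its type, satisfies

$$
\mathbb E[A_{ik}]\,(z_k-\Xi z_i)=p(1-\Xi)\,z_k .
$$

Aligned nodes form a strict majority, so $\sum_{k\in V^G\setminus\{i\}}y_iz_k\ge0$. Hence

$$
X\triangleq\sum_kA_{ik}\,y_i(z_k-\Xi z_i)=D_i\,(y_i\tilde z_i-\Xi y_iz_i)
$$

has $\mathbb EX\ge0$. Also $(n_i-1)s\le\mathbb ED_i\le n_ip$.

Apply (T1) to $D_i$ and to $X$, with $\nu=n_ip$ and $u=\theta\Xi n_is/4$. The choice of $K$ gives $u^2/(10\nu)\ge2L$. Since $n_i\ge4$, we obtain the degree bounds, and then $X\ge-u\ge-\theta\Xi D_i$. Divide by $D_i$.

(c) Each $\boldsymbol\xi_k/\sigma_p$ is a projection of a standard Gaussian, so (T3) gives $\|\boldsymbol\xi_k\|_2\le2\sigma_p\sqrt d$. For $k'\ne k$, applying (T2) conditionally on $\boldsymbol\xi_k$ gives $|\Gamma_{kk'}|\le2\sigma_p\|\boldsymbol\xi_k\|_2\sqrt L$. Each absolute row sum is therefore at most $4\sigma_p^2d+4N\overline n\sigma_p^2\sqrt{dL}\le8\sigma_p^2d$.

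(d) By (T3), $\|\mathbf w^{(0)}\|_2\le2\sigma_0\sqrt d$. Given $\mathbf w^{(0)}$ and the edges, $h_i^{(0)}$ is a centered Gaussian of variance at most $\sigma_p^2\|\mathbf w^{(0)}\|_2^2/D_i$. By (b), $D_i\ge\underline ns/2\ge\underline n(p+s)/(4R)$. So (T2) gives $|h_i^{(0)}|\le4\sigma_0\sigma_p\sqrt{dL/D_i}\le B$.

(e) For fixed $j$, the $m$ values $a_0/(\sigma_0\|\boldsymbol\mu\|_2)$ are independent standard Gaussians. Each lies in $[1,2]$ with probability more than $1/8$, so all of them miss this interval with probability at most $e^{-m/8}$. Now use $2\sigma_0\|\boldsymbol\mu\|_2\le1$.

We made at most $10m(N\overline n)^2$ estimates, and $20m(N\overline n)^2e^{-2L}\le\delta$. □

*Remark A.3.* Lemma W-A.5 asserts that $\tilde z_i$ has the sign of $z_i$. This can fail when the types are unbalanced, since a lone misaligned node has $\tilde z_i=-z_i$. The one-sided bound in (b) holds for every admissible proportion of types.

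### A.2. Pre-activation Analysis

From now on we work on the event of Lemma A.2, and the argument is deterministic. Put $\chi=1-2^{2-q}$ and

$$
\kappa=\frac{q\eta\|\boldsymbol\mu\|_2^2\,\Xi^q\Delta}{2m},\qquad T_{\rm sig}=\frac1{\chi\kappa(\sigma_0\|\boldsymbol\mu\|_2)^{q-2}},
$$

$$
\lambda=\frac{32Rq\eta\sigma_p^2d}{Nm},\qquad T_{\rm noise}=\frac{b}{2\lambda(2B)^{q-1}} .
$$

Since $\Delta\le\overline n$, condition (5) gives $3^{q-2}\kappa\le1$ and $T_{\rm sig}\ge1$.

**Lemma A.4.** *(Signal). For each $j$, the neuron $(j,r_j)$ has $a_t>3$ at every step $t\ge T_{\rm sig}$ for which condition (6) holds.*

*Proof.* We bound the sum in (3) graph by graph, using Lemma A.2(b).

- If $y_G=j$, all terms are nonnegative, and at least $(1-\epsilon)\underline n$ nodes have $j\tilde z_i\ge(1-\theta)\Xi$.
- If $y_G=-j$, the aligned nodes have $j\tilde z_i<0$ and contribute zero. There are at most $\epsilon\overline n$ other nodes, and they have $j\tilde z_i\le(1+\theta)\Xi$.

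By Lemma A.2(a) and Equation (5), the sum is at least

$$
\frac N2\,\Xi^q\Big[(1-\theta)^{q+1}\underline\ell(1-\epsilon)\underline n-(1+\theta)^{q+1}\overline\ell\epsilon\overline n\Big]\ge\frac N2\,\Xi^q\Delta .
$$

As $a_0>0$, the sequence increases up to time $t$, with $a_{t'+1}\ge a_{t'}(1+\kappa a_{t'}^{q-2})$ for $t'<t$.

Suppose $a_t\le3$. Then $x=\kappa a_{t'}^{q-2}$ lies in $[0,1]$ for every $t'<t$. On this interval convexity gives $(1+x)^{2-q}\le1-\chi x$, so

$$
a_{t'+1}^{2-q}\le a_{t'}^{2-q}-\chi\kappa .
$$

Summing gives $0<a_t^{2-q}\le(\sigma_0\|\boldsymbol\mu\|_2)^{2-q}-t\chi\kappa$, that is, $t<T_{\rm sig}$. □

**Lemma A.5.** *(Noise). Every neuron satisfies $\|\mathbf h^{(t)}\|_\infty\le2B$ and $\|\boldsymbol\rho^{(t)}\|_\infty\le b/2$ for $0\le t\le T_{\rm noise}$.*

*Proof.* We have $\|\mathbf P\|_\infty=1$. By Lemma A.2(b), column $k$ of $\mathbf P$ has at most $2n_kp$ nonzero entries, each at most $2/(n_ks)$. Thus $\|\mathbf P^\top\|_\infty\le4R$. By Lemma A.2(c), both increments in (4) have maximum norm at most

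$$
8\sigma_p^2d\cdot4R\cdot\frac{q\eta}{Nm}\|\mathbf h^{(t)}\|_\infty^{q-1}=\lambda\|\mathbf h^{(t)}\|_\infty^{q-1}.
$$

Let $t\le T_{\rm noise}$, and assume inductively that $\|\mathbf h^{(t')}\|_\infty\le2B$ for all $t'<t$. Then $\|\boldsymbol\rho^{(t)}\|_\infty$ and $\|\mathbf h^{(t)}-\mathbf h^{(0)}\|_\infty$ are both at most $t\lambda(2B)^{q-1}\le b/2$. By Lemma A.2(d), $\|\mathbf h^{(t)}\|_\infty\le B+b/2\le2B$. □

### A.3. Feature Learning versus Noise Memorization

Define a time unit and a constant by

$$
\tau=\frac{m}{q\eta\sigma_0^{q-2}\|\boldsymbol\mu\|_2^q\,\Xi^q\Delta},\qquad K_1=64R\,(256R)^{(q-1)/2}\,\Xi^{-q}.
$$

Substituting the definitions of $\kappa$, $\lambda$, $B$ and $b$ gives

$$
T_{\rm sig}=\frac{2\tau}{\chi},\qquad T_{\rm noise}=\frac{S\,\tau}{K_1L^{(q-1)/2}}. \tag{6}
$$

**Theorem A.6.** *(Formal version of Theorem 4.1). Under conditions (1)–(5) of Assumption A.1, with probability at least $1-\delta$ there are $r_{+1},r_{-1}\in\{1,\dots,m\}$ such that:*

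1. *At every step $t\ge T_{\rm sig}$ for which condition (6) holds, $\gamma_{j,r_j}^{(t)}>2$ and $\langle\mathbf w_{j,r_j}^{(t)},j\boldsymbol\mu\rangle>3$ for both $j=\pm1$.*
2. *At every step $t\le T_{\rm noise}$, $|\rho_{j,r,i}^{(t)}|\le b/2$ and $|\langle\mathbf w_{j,r}^{(t)},\tilde{\boldsymbol\xi}_i\rangle|\le16b\sqrt{RL}$ for all $j,r,i$.*

*If $S\ge(4K_1/\chi)L^{(q-1)/2}$, then $\lceil T_{\rm sig}\rceil\le T_{\rm noise}$.*

*Proof.* Item 1 is Lemma A.4 together with $\gamma^{(t)}=a_t-a_0$ and $a_0\le1$. Item 2 is Lemma A.5. Under the bound on $S$, Equation (6) gives $T_{\rm noise}\ge2T_{\rm sig}\ge\lceil T_{\rm sig}\rceil$. □

It remains to read off the original statement, with its own time and SNR condition.

**Corollary A.7.** *(Lemma W-A.18 and Corollary W-A.19). Fix any constant $C_2>0$, let $C_1=K_1/C_2$, and let $\Lambda\ge L/16$. Write $H=\log(6/(\sigma_0\|\boldsymbol\mu\|_2))$ and*

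$$
T_1=\frac{2^{q+1}mH}{C_2\,q\eta\sigma_0^{q-2}\|\boldsymbol\mu\|_2^q\,\Xi^q\Delta}.
$$

*Suppose that Assumption A.1 holds, that $H\ge C_2/(2^q-4)$, and that*

$$
N\cdot\mathrm{SNR}^q\cdot(\underline n(p+s))^{q/2-1}\cdot\Delta\ \ge\ C_1H\,2^{2q+3}(16\Lambda)^{(q-1)/2}.
$$

*Then, with probability at least $1-\delta$,*

$$
|\rho_{j,r,i}^{(t)}|\le\tfrac12\sigma_0\sigma_p\sqrt{d/(\underline n(p+s))}\qquad\text{for all }j,r,i\text{ and }t\le\lceil T_1\rceil,
$$

*and at $t=\lceil T_1\rceil$, for both $j$ and all $i$,*

$$
\gamma_{j,r_j}^{(t)}\ge2,\qquad\langle\mathbf w_{j,r_j}^{(t)},j\boldsymbol\mu\rangle\ge2,\qquad|\langle\mathbf w_{j,r_j}^{(t)},\tilde{\boldsymbol\xi}_i\rangle|\le C'\sigma_0 .
$$

*Here $C'=16\sigma_p\sqrt{RLd/(\underline n(p+s))}$ does not depend on $\sigma_0$.*

*Proof.* We have $T_1=2^{q+1}H\tau/C_2$. Equation (6) gives $T_1/T_{\rm sig}=(2^q-4)H/C_2\ge1$ and $T_{\rm noise}\ge2^{q+2}T_1$. Hence $1\le T_{\rm sig}\le\lceil T_1\rceil\le T_{\rm noise}$, and Theorem A.6 applies. □

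Taking $j=y_G$ gives every assertion of Theorem W-4.1, without the loss proportional to $\sigma_0$ in the signal alignment and without the additive $1$ in the noise alignment. The condition on $H$ only asks that $\sigma_0\|\boldsymbol\mu\|_2$ be below a constant, which item (8) of Assumption W-A.1 ensures.

*Remark A.8. (The logarithm).* The original SNR condition is the case $\Lambda=\log(8m\overline n/\delta)$. This choice satisfies $\Lambda\ge L/16$ whenever $N\le(8m\overline n/\delta)^{15}$. In particular, it always does so at the confidence level $\delta=1/d$ of Huang et al. (2025). For still larger $N$ one takes $\Lambda=L$. This restores a factor $N$ that the union bound over graphs requires and that the original concentration lemmas omit.

*Remark A.9. (The loss gradients).* Condition (6) is inherited from the original theorem. It is restrictive on long horizons, because the logistic loss saturates as the signal grows. Lemma A.5 does not use it. To conclude that $\max_r\gamma_{j,r}$ reaches $2$ by step $\lceil T_{\rm sig}\rceil$, the proof of Lemma A.4 needs it only until that value is first reached. The whole argument treats the $g_i^{(t)}$ as arbitrary numbers in $[0,1]$. It therefore also covers any differentiable loss with $\underline\ell\le-\ell'\le\overline\ell\le1$, for which condition (6) is automatic.
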